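\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DTC}{\mathsf{DTC}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Cover}{\mathsf{H}}
\newcommand{\Tmap}{\mathbb{T}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\up}{I^{\uparrow}}

\begin{document}

\begin{center}
{\Large\bfseries A square-root law for product-reference discrete diffusion:\\
Realized interaction and high-accuracy sampling}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Product-reference diffusion samplers reach KL error $\varepsilon$ with a number of denoiser calls proportional to the interaction growth complexity (IGC) of the target divided by $\varepsilon$. We construct a corrected sampler that uses the same denoiser and obeys a square-root law. Its cost is governed by the \emph{realized interaction}, a random variable whose mean is comparable to the IGC mass. Consider any stretch of the path on which the noise gives every symbol a probability bounded away from zero. If the realized interaction has $L^k$ norm at most $g$ for a logarithmic $k$, then $g^{1/2+o(1)}\polylog(d/\varepsilon)$ expected calls traverse that stretch with KL error $\varepsilon$, where $d$ is the dimension. For a fixed $k$, total variation error $\delta$ costs about $(g^k/\delta)^{1/(2k-1)}$ calls. We prove that about $(g^k/\delta)^{1/(2k)}$ calls are necessary when the denoiser has inverse-polynomial error. Thus the exponent $1/2$ is optimal, and the mean alone cannot yield a high-accuracy guarantee.
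\end{abstract}

\section{Introduction}

A discrete diffusion model generates a string of $d$ symbols by undoing a process that replaces symbols with noise~\cite{AusEtAl21,CamEtAl22}. The expensive operation is a call to the denoiser, which returns a posterior for each coordinate. The usual samplers update all coordinates independently after each call, so their error comes from the dependence that they ignore.

Wainwright~\cite{Wai26} quantified this error for product-reference diffusion (PRD). His main theorem bounds it by a weighted sum of increments of the interaction growth complexity. For a path of total IGC mass $\G$, it shows that about $\G/\varepsilon$ calls give KL error $\varepsilon$. He also showed that the sum of one-step errors decays only like $1/N$ on the best grid of $N$ steps. We ask whether a different use of the same denoiser can improve the dependence on both $\G$ and $\varepsilon$, while keeping the dependence on $d$ polylogarithmic.

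\subsection{Our contributions}

We repair the error of the product approximation as it arises, so that it does not accumulate. There are three results.
\begin{itemize}
\item Theorem~\ref{ThmMain} replaces the discretization sum of~\cite[Theorem~1]{Wai26}, up to a chosen noise level, by an arbitrary $\varepsilon$. The cost is essentially the square root of a moment of the realized interaction, times $\polylog(d/\varepsilon)$. No smoothness of the denoiser is assumed.
\item Proposition~\ref{PropCover} bounds these moments by the structure of the target. For a separated mixture of $M$ product laws, the complete sampler makes $(\log M)^{1/2+o(1)}\polylog(d/\varepsilon)$ calls. The earlier guarantees for this class are of order $(\log M)/\varepsilon$.
\item Theorem~\ref{ThmLower} shows that the exponent $1/2$ is optimal, and that higher moments are needed for high accuracy.
\end{itemize}
The cost grows as the chosen noise level, or the smallest reference probability, tends to zero. Dependence that is resolved only at very low noise is therefore left to ordinary PRD steps, and we claim no improvement for it.

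\subsection{Related work}

Dmitriev, Huang and Wei~\cite{DHW26} and Chen and Wang~\cite{CW26} obtained bounds of order $\DTC/\varepsilon$ for uniform diffusion, where $\DTC$ is the dual total correlation. Chen and Wang also showed that $\widetilde\Theta(\sqrt d)$ calls are necessary and sufficient at constant accuracy for \emph{random} codes. Their upper bound is specific to that family. They further showed that masking diffusion needs $\widetilde\Omega(d)$ calls on the same family, so a square-root law cannot hold for every reference. Uniformization removes discretization error at a cost of order $d$~\cite{CY24}, and Gibbs correctors offer another route to high accuracy~\cite{LSL26}.

For Gaussian diffusion, Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR26} achieved polylogarithmic dependence on accuracy. Chen et al.~\cite{CheEtAl26} reduced the cost to the square root of a covering dimension, matching a lower bound of Xun and Price~\cite{XP26}. That result is the closest analogue of ours. Its proof extrapolates a smooth probability flow, which is not available on a finite alphabet.

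We use several known devices: the leave-one-out denoiser~\cite{GouEtAl26}, Poisson thinning~\cite{LS79}, multilevel telescoping~\cite{Gil08}, and transport along a flow of prescribed divergence~\cite{DM90}. The fact that about $\sqrt n$ changes can hide among $n$ noisy symbols also underlies sample amplification~\cite{AGSV20}. Our lower bound adapts the random-code construction of~\cite{XP26,CW26}.

\section{Overview: Realized interaction and sampling}

\subsection{The noising path}

Let $Z\sim\Prob_Z$ take values in $\A^d$, where $2\le|\A|<\infty$. Let $\nu_1,\dots,\nu_d$ be reference laws on $\A$ whose entries are at least $\nu_*>0$. We index the path by $t\in\mathbb R$, with reliability $s(t)=e^t/(1+e^t)$, and set $X_\infty=Z$. For $u<t$, the string $X_u$ is obtained from $X_t$ by independently keeping each coordinate $i$ with probability $s(u)/s(t)$, and otherwise redrawing it from $\nu_i$. Let $p_t$ be the law of $X_t$.

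A \emph{call} at $(t,x)$ returns the $d$ leave-one-out posteriors
\[
\mu_{t,i}(x)=\Law(Z_i\mid X_{t,-i}=x_{-i}).
\]
With $\Tmap_{t,i}(v)=s(t)v+(1-s(t))\nu_i$, the law of $X_{t,i}$ given $X_{t,-i}=x_{-i}$ is $m_i=\Tmap_{t,i}(\mu_{t,i}(x))$.

The IGC mass between times $u<t$ is
\[
\G(u,t)=-\int_{s(u)^2}^{s(t)^2}r(1-r)\sum_{i\ne j}
\frac{\partial^2\operatorname{Info}(Z;X_{\mathbf r})}{\partial r_i\partial r_j}\Big|_{\mathbf r=r\mathbf 1}\,dr,
\]
where coordinate $i$ of $X_{\mathbf r}$ has reliability $\sqrt{r_i}$. Put $\psi(t)=s(t)^2/(1-s(t)^2)$, and let $\TC$ denote total correlation. Theorem~1 of~\cite{Wai26} states that the PRD sampler on a grid $t_0<\dots<t_N$ satisfies
\begin{equation}\label{EqnOld}
\KL(\Prob_Z\|\Prob_{\widehat Z})\le \TC(X_{t_0})+2\sum_{j=0}^{N-1}\Big\{\frac{\psi(t_{j+1})}{\psi(t_j)}-1\Big\}\G(t_j,t_{j+1})+\TC(Z\mid X_{t_N}).
\end{equation}

Our sampler runs up to an integer time $T\ge0$. Define the \emph{noise floor}
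\[
\gamma=\nu_*(1-s(T))/3 .
\]
Note that $1-s(u)/s(u+1)=(1-e^{-1})(1-s(u))$. Hence all entries of the one-site channel from time $u'$ to time $u$ are at least $\gamma$ when $u\le T$ and $u'\ge u+1$. The same holds when $u\le T+1$ and $u'=\infty$. We also have $|\A|\le1/\gamma$, $T\le\log(1/\gamma)$ and $6\gamma\le1-s(T)\le1/2$.

Throughout, $C$ denotes a universal constant that may change between occurrences. Vectors are rows, $\|\cdot\|$ is the $\ell^1$ norm or its operator norm, and $v^\pm$ are the positive and negative parts of $v$.

\subsection{Introducing the realized interaction}

We cut the path into blocks $[\ell,\ell+1]$ with integer $\ell<T$. The realized interaction of a block, and its moments, are
\begin{equation}\label{EqnRealized}
\R_\ell=s(\ell)^2\sum_{i=1}^d\big\|\mu_{\ell+2,i}(X_{\ell+2})-\mu_{\ell-1,i}(X_{\ell-1})\big\|_2^2,
\qquad \G_{\ell,k}=(\E\,\R_\ell^k)^{1/k}.
\end{equation}
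Always $\R_\ell\le2d$. One clean sample and two calls produce a draw of $\R_\ell$.

The first moment is equivalent to the IGC mass:
\begin{equation}\label{EqnEquiv}
C^{-1}\gamma\,\G_{\ell,1}\le\G(\ell-1,\ell+2)\le C\gamma^{-2}\G_{\ell,1}.
\end{equation}
Indeed, by~\cite[Proposition~3]{Wai26}, this mass is within a constant factor of an expected Bregman divergence between the posteriors in~\eqref{EqnRealized}, summed over $i$. The generator of that divergence has a diagonal Hessian with entries $\frac12s^2(1-s^2)(v+\nu_i)/v^2$, where $s=s(\ell)$ and $v\in[\gamma,1]$; see the proof of Lemma~4 there. These entries lie between $\gamma s^2/2$ and $s^2/\gamma^2$. We use~\eqref{EqnEquiv} only to interpret our bounds.

Here is the intuition for the square root. Divide the coordinates at random into $1/w$ groups. Hiding one group changes the posteriors within it by about $w\sqrt{\G}$ in Euclidean norm. We will correct such a change with a number of calls proportional to this norm, however many symbols have to move. Summing over the groups gives $\sqrt{\G}$ at every scale $w$.

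\section{Corrected product-reference diffusion and its guarantees}

\subsection{The corrected sampler}\label{SecAlg}

The inputs are $T$, an integer $k\ge1$, a tolerance $\delta\in(0,1/2)$, and numbers $g_\ell\in[1,2d]$ with $g_\ell\ge\G_{\ell,k}$. Put
\[
L=\log\frac d{\gamma\delta},\qquad T_0=\Big\lceil\log\frac{8d}\delta\Big\rceil,\qquad \theta(g)=\sqrt{\log g\,\log(1/\gamma)}.
\]
We describe one block $[\ell,\ell+1]$, writing $g=g_\ell$. Dependence on the current time $t$ and state $x$ is suppressed.

\paragraph{Product dynamics:}
At the start of the block, noise the current state to time $\ell-1$, and call the result $a$. Define
\[
b_i=\Tmap_{t,i}(\mu_{\ell-1,i}(a)),\qquad f_i(y)=\Prob(X_{\ell-1,i}=a_i\mid X_{t,i}=y).
\]
The entries of $m_i,b_i,f_i$ lie in $[\gamma,1]$. Let $F_t$ be the generator that moves coordinate $i$ from $y$ to $y'$ at rate $(1-s(t))\nu_i(y)b_i(y')/b_i(y)$. Running it requires no further calls.

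The error of $F_t$ is described by matrices $B_i$, defined by
\[
(vB_i)(y)=\sum_{y'}\{\Phi_v(y',y)-\Phi_v(y,y')\},\quad
\Phi_v(y,y')=(1-s(t))\nu_i(y)f_i(y)\Big\{v(y')-v(y)\frac{b_i(y')}{b_i(y)}\Big\}.
\]
The entries of $vB_i$ sum to zero, $b_iB_i=0$, and $\|B_i\|\le4/\gamma$. For $v\in\mathbb R^{\A}$, we abbreviate
\[
\langle v\rangle_i=\frac{v(x_i)}{m_i(x_i)f_i(x_i)}.
\]

\paragraph{A tree of posteriors:}
Let $w_0=1$, and let $w_1$ be the power of two in $(\gamma/2,\gamma]$. Let $K$ be the least power of two that is at least $2e^{\theta(g)}$. Starting from $w_1$, divide by $K$ until reaching a width $w_{J_1}\le g^{-1/2}$. Then halve until reaching a width $w_J\le1/d$. Either phase may be empty, and $J\le CL$.

Give the coordinates independent uniform marks in $[0,1)$, and independently draw a filler string $\xi\sim\otimes_i\nu_i$. A \emph{node} $I$ at level $j$ is a dyadic interval of length $w_j$. We write $i\in I$ when the mark of $i$ lies in $I$, and $\up$ for the parent of $I$. Nodes at level $J$ are leaves. Let $x^I$ be $x$ with its coordinates in $I$ replaced by those of $\xi$. For $j\ge1$, define
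\[
\pi_{I,i}=\Tmap_{t,i}\big(\mu_{\tau_j,i}(x^I)\big),\qquad\text{where } s(\tau_j)=(1-w_j)s(t).
\]
At the root, set $\pi_{I,i}=b_i$ and $B_{I,i}=B_i$.

For $i\in I$ at a level $j\ge1$, let $\Delta_{I,i}=\pi_{I,i}-\pi_{\up,i}$. Call $i$ \emph{batched} at $I$ if $j\le J_1$ or $\|\Delta_{I,i}\|\le\gamma/J$. Define
\begin{align*}
z_{I,i}&=\Delta_{I,i}B_{\up,i},&
c_{I,i}&=\gamma^{-1}\|z_{I,i}\|\,\mathbf 1\{i\text{ batched}\},\\
B_{I,i}&=B_{\up,i}+c_{I,i}\,\mathrm{Id},&
e_{I,i}&=z_{I,i}\mathbf 1\{i\text{ not batched}\}+(m_i-\pi_{I,i})B_{I,i}\mathbf 1\{I\text{ a leaf}\}.
\end{align*}
The quantities $\pi_{I,i},z_{I,i},c_{I,i},B_{I,i}$ depend on $x$ only through the coordinates $x_{-I}$ outside $I$. The vector $e_{I,i}$ does not depend on $x_i$. Both $z_{I,i}$ and $e_{I,i}$ sum to zero. Finally, with $n=C_0L$ for a large constant $C_0$, put
\[
\sigma_I=\sum_{i\in I}\big\langle(m_i-\pi_{\up,i})B_{\up,i}\big\rangle_i,\quad
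\beta_I=\sum_{\substack{i\in I\\ \text{batched}}}\big\langle z_{I,i}+c_{I,i}(\pi_{I,i}-m_i)\big\rangle_i,\quad
\kappa_I=\frac1{\gamma^2}\Big(n\sum_{i\in I}c_{I,i}^2\Big)^{1/2}.
\]
Since $(m_i-\pi_{\up,i})B_{\up,i}=z_{I,i}+c_{I,i}(\pi_{I,i}-m_i)+(m_i-\pi_{I,i})B_{I,i}$, we have
\begin{equation}\label{EqnTelescope}
\sigma_I=\beta_I+\sum_{i\in I}\langle e_{I,i}\rangle_i+\sum_{I'\text{ child of }I}\sigma_{I'}.
\end{equation}

\paragraph{Excursions:}
An excursion is a Markov chain on pairs $(I,x)$. It runs on its own clock while $t$ is held fixed, and has four kinds of transition.
\begin{enumerate}
\item \emph{Batch move}, at rate $\kappa_I-\beta_I$ clipped to $[0,2\kappa_I]$. Run the generator $A_I$ for an exponential time of mean $1/\kappa_I$, and jump to the resulting state. Here $A_I$ moves each batched $i\in I$ from $y$ to $y'$ at rate $h_i(y')/f_i(y)$, where $h_i=z_{I,i}+c_{I,i}\pi_{I,i}$. This vector is non-negative because $\pi_{I,i}\ge\gamma$, and it sums to $c_{I,i}$.
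\item \emph{Single-site move.} Coordinate $i\in I$ jumps to $y'$ at rate $\langle e_{I,i}^-\rangle_i\,e_{I,i}^+(y')/\|e_{I,i}^+\|$, or at rate zero if $e_{I,i}=0$.
\item \emph{Descent} to a child $I'$, at rate $\sigma_{I'}^-$.
\item \emph{Ascent} to the parent, at rate $\sigma_I^+$. Reaching the root ends the excursion.
\end{enumerate}
Each move requires one call, at the new state. Each descent requires one call, at $x^{I'}$. These calls determine all the rates.

\paragraph{Sampling updates:}
Put $\bar\sigma=C\gamma^{-4}\sqrt{kg}$ and $\kappa=\bar\sigma\,\big(C_0L\bar\sigma/(\gamma\delta)\big)^{1/(2k-1)}$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Corrected product-reference sampler}

\textbf{1. Initialization.} Draw $x\sim\otimes_i\nu_i$ at time $-T_0$.

\textbf{2. Corrected updates.} For $\ell=-T_0,\dots,T-1$, draw $a$, the marks and the filler, and run $F_t$ over $[\ell,\ell+1]$. Each level-one node $I$ has a Poisson clock of rate $\kappa$. When it rings, make a call at $(t,x)$. With probability $\min\{\sigma_I^-/\kappa,1\}$, run an excursion from $(I,x)$ and continue from its final state.

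\textbf{3. Output.} Return the state $\widehat X$ at time $T$.
\end{minipage}}
\end{center}
Let $N_*$ denote the right-hand side of~\eqref{EqnCost} below. The sampler stops early, returning its current state, if it has made $N_*/\delta$ calls or if all rates in an excursion vanish.

\subsection{Controlling the sampling error}

\begin{theorem}\label{ThmMain}
The following hold for every target, and for all inputs as in Section~\ref{SecAlg}.

\emph{(a)} The law of $\widehat X$ is within total variation distance $\delta$ of $p_T$. The expected number of calls is at most
\begin{equation}\label{EqnCost}
\Big(\frac L\gamma\Big)^C\sum_{\ell=-T_0}^{T-1}\Big\{\sqrt{g_\ell}\;e^{2\theta(g_\ell)}+k\Big(\frac{g_\ell^k}\delta\Big)^{\frac1{2k-1}}\Big\}.
\end{equation}

\emph{(b)} Given $\varepsilon\in(0,1)$, take $\delta=(\varepsilon\gamma/4d)^2$ and $k=\lceil L\rceil$. With probability $\delta$, replace $\widehat X$ by a draw from $\otimes_i\nu_i$. Then apply the PRD updates and completion step of~\cite{Wai26} on any grid $T=t_0<\dots<t_N$, where $N=0$ is allowed. The output satisfies
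\begin{equation}\label{EqnNew}
\KL(\Prob_Z\|\Prob_{\widehat Z})\le\varepsilon+2\sum_{j=0}^{N-1}\Big\{\frac{\psi(t_{j+1})}{\psi(t_j)}-1\Big\}\G(t_j,t_{j+1})+\TC(Z\mid X_{t_N}),
\end{equation}
and the expected number of calls is at most
\begin{equation}\label{EqnRoot}
N+(L/\gamma)^C\sum_{\ell=-T_0}^{T-1}\sqrt{g_\ell}\;e^{2\theta(g_\ell)}.
\end{equation}
\end{theorem}

In contrast with~\eqref{EqnOld}, the IGC mass before time $T$ does not appear in the error~\eqref{EqnNew}. To compare costs, fix $\gamma$, so that $e^{2\theta(g)}=g^{o(1)}$. The optimized block schedule of~\cite[Proposition~2]{Wai26} spends about
\[
\varepsilon^{-1}\Big(\sum_\ell\sqrt{\G(\ell,\ell+1)}\Big)^2
\]
calls on this stretch. The bound~\eqref{EqnRoot} removes both the square and the factor $1/\varepsilon$. The price is that means are replaced by moments of logarithmic order.

When only means are controlled, part (a) with $k=1$ and~\eqref{EqnEquiv} give total variation error $\delta$ in about $(1+\G)/\delta$ calls. Applying Pinsker's inequality to~\eqref{EqnOld} gives $\G/\delta^2$.

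\paragraph{Learned posteriors:}
Say that a denoiser $\widehat\mu$, returning probability vectors, is \emph{$\eta$-accurate} if
\[
\sup_t\;s(t)\,\E\sum_i\|\widehat\mu_{t,i}(X_t)-\mu_{t,i}(X_t)\|\le\eta.
\]
Part (a) remains true for such a denoiser when $\eta\le(\gamma\delta/d)^C$. See Section~\ref{SecLearned} for the proof.

\subsection{Consequences for structured targets}

Let $\Cover(\Prob_Z)$ be the logarithm of the least $M$ such that $\Prob_Z\le Q_1+\dots+Q_M$ pointwise for some product laws $Q_j$, with repetitions allowed. It is at most $\log M$ for a target supported on $M$ strings, and for a mixture of $M$ product laws.

\begin{proposition}\label{PropCover}
\emph{(a)} For all $\ell<T$ and $k\ge1$, we have $\G_{\ell,k}\le\gamma^{-C}(\Cover(\Prob_Z)+k)$.

\emph{(b)} For every target and $\varepsilon\in(0,1/2)$, there is an event $E$ with $\Prob_Z(E)\ge1-\varepsilon$ and
\[
\Cover\big(\Prob_Z(\cdot\mid E)\big)\le C\big(1+\min\{\TC(Z),\DTC(Z)\}\big)/\varepsilon.
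\]
\end{proposition}

\begin{corollary}\label{CorMixture}
Fix $\nu_*$ and $T$. The sampler of Theorem~\ref{ThmMain}(b) can be run with
\[
N+(1+\Cover(\Prob_Z))^{1/2+o(1)}\polylog(2d/\varepsilon)
\]
expected calls. Suppose further that $\Prob_Z$ is a mixture of $M$ product laws whose marginals satisfy $\sum_i\|Q_{j,i}-Q_{j',i}\|_2^2\ge C\log(2Md/\varepsilon)$ for $j\ne j'$. Then $T=N=0$ gives $\KL(\Prob_Z\|\Prob_{\widehat Z})\le2\varepsilon$.
\end{corollary}

Both statements are proved in Appendix~\ref{AppCover}. Part (b) is in the spirit of Austin's description of laws with small $\DTC$ as mixtures of near-product laws~\cite{Aus20}. It shows that, after an $\varepsilon$-fraction of any target is discarded, the cost of reaching time $T$ is essentially the square root of $(1+\min\{\TC,\DTC\})/\varepsilon$. This conclusion uses the denoiser of the \emph{conditioned} target.

\subsection{A lower bound}

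\begin{theorem}\label{ThmLower}
Let $\A=\{0,1\}$, let the reference be uniform, and let $T=2$. For every $c\ge1$ there is a constant $C_c$ with the following property. Let $D\ge C_c$ and $k\ge1$ be integers, and let $\alpha\in[1/D,1/2]$ be a power of two. Then there is a family of targets in a dimension $d\le2D$ such that:
\begin{enumerate}
\item[(i)] every target satisfies $\G_{\ell,k}\le C_c(\log^2D+\alpha^{1/k}D)$ for all $\ell$;
\item[(ii)] an algorithm that samples $p_T$, or $\Prob_Z$, to total variation error $\alpha/2$ for every target in the family and every $d^{-c}$-accurate denoiser makes at least $C_c^{-1}\sqrt{D/\log D}$ expected calls on some such input.
\end{enumerate}
\end{theorem}

With $g=\alpha^{1/k}D$ and $\delta=\alpha/2$, the lower bound is $(g^k/\delta)^{1/(2k)}$ up to logarithms. It differs from the second term of~\eqref{EqnCost} in having $2k$ in place of $2k-1$. The choice $\alpha=1/2$ shows that the exponent $1/2$ in~\eqref{EqnRoot} is optimal. The choice $k=1$ and $\alpha=1/D$ gives targets with polylogarithmic $\G_{\ell,1}$ that require nearly $\delta^{-1/2}$ calls. Hence~\eqref{EqnRoot} fails for learned denoisers if $g_\ell$ bounds only the mean.

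\section{Proofs}

\subsection{Proof of Theorem~\ref{ThmMain}}

Fix a block, and let $q=q_t$ be the law of $X_t$ given $X_{\ell-1}=a$. It has full support, and
\begin{equation}\label{EqnFactor}
q(x)\propto p_t(x)\prod_if_i(x_i).
\end{equation}
In the next three lemmas, $\E$ averages over $(a,x)\sim(X_{\ell-1},X_t)$ and over the independent marks and filler. The \emph{net inflow} of a set of transitions is $q$ multiplied by their generator.

\begin{lemma}[Balance]\label{LemBalance}
We have $\partial_tq=qF_t+q\sum_{I\text{ at level }1}\sigma_I$. At a node $I$, the single-site moves have net inflow $q\sum_{i\in I}\langle e_{I,i}\rangle_i$. The batch moves have net inflow $q\beta_I$, up to an error of $\ell^1$ norm at most $2\sum_xq(x)(|\beta_I|-\kappa_I)^+$.
\end{lemma}

\begin{lemma}[Concentration]\label{LemConc}
Every node below the root satisfies $\E(|\beta_I|-\kappa_I)^+\le2e^{-n/2}\,\E\kappa_I$. Every level-one node satisfies $\E|\sigma_I|^{2k}\le\bar\sigma^{2k}$.
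\end{lemma}

\begin{lemma}[Total rate]\label{LemRate}
Summing over all nodes below the root, we have
\[
W:=\int_\ell^{\ell+1}\E\sum_I\Big\{\kappa_I+\sum_{i\in I}\|e_{I,i}\|\Big\}dt\le\sqrt n\,(L/\gamma)^C\sqrt g\,e^{2\theta(g)}.
\]
\end{lemma}

Taking these lemmas as given, we declare certain runs to have \emph{failed}, for the analysis only. We then show that the remaining runs have a sub-probability law dominated by the true one.

\paragraph{Step 1: one excursion.}
Fix $t$, $a$, the marks and the filler. Let $\mathcal M$ be the rate matrix of the excursion, with ascent to the root treated as killing. Put $\bar q(I,x)=q(x)$. Let $u(I,x)=q(x)\sigma_I^-(x)$ at level one, and $u=0$ at other levels.

Consider the defect $\varphi=\bar q\mathcal M+u$. At a node $I$, exchanges with the parent contribute $-q\sigma_I$, and exchanges with a child $I'$ contribute $q\sigma_{I'}$. By Lemma~\ref{LemBalance} and~\eqref{EqnTelescope}, the moves cancel these terms apart from the clipping error. Hence
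\[
\|\varphi\|\le2\sum_I\sum_xq(x)(|\beta_I|-\kappa_I)^+.
\]
Declare failure at rate $\varphi^+/\bar q$, and let $\mathcal M'$ be $\mathcal M$ with this extra killing. Then $u\le-\bar q\mathcal M'$, so for every $r>0$,
\[
\int_0^r ue^{v\mathcal M'}dv\le\bar q-\bar qe^{r\mathcal M'}\le\bar q .
\]
Thus excursions started from any measure below $u$ have occupation measure at most $\bar q$ before failure. This has four consequences:
\begin{itemize}
\item they end or fail in finite time;
\item the mass that fails is at most $\|\varphi\|$;
\item the measure returned to the root is at most $q\sum_{\text{level }1}\sigma_I^+$;
\item the expected number of moves is at most $\sum_I\sum_xq(x)\{2\kappa_I+\gamma^{-2}\sum_{i\in I}\|e_{I,i}\|\}$.
\end{itemize}

\paragraph{Step 2: one block.}
The sampler starts an excursion at a level-one node $I$ at rate $\min\{\sigma_I^-,\kappa\}$. Declare failure at the additional rate $(\sigma_I^--\kappa)^+$. The law $\rho_t$ of the runs that have not failed solves $\partial_t\rho_t=\rho_tM_t$, where $M_t$ has non-negative off-diagonal entries. By Step 1 and Lemma~\ref{LemBalance},
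\[
q_tM_t\le q_tF_t+q_t\sum_{\text{level }1}(\sigma_I^+-\sigma_I^-)=\partial_tq_t .
\]
Therefore $\rho_\ell\le q_\ell$ implies $\rho_t\le q_t$ throughout the block.

Suppose that the surviving law entering the block is at most $p_\ell$. After $a$ is drawn, the joint law is at most $p_{\ell-1}(a)q_\ell(x)$. By linearity, the surviving law leaving the block is at most $p_{\ell+1}$, and Step 1 applies at every time. Since $(|y|-\kappa)^+\le|y|^{2k}/\kappa^{2k-1}$ and there are at most $2/\gamma$ level-one nodes, Lemma~\ref{LemConc} bounds the probability of failure in the block by
\[
\frac2\gamma\,\frac{\bar\sigma^{2k}}{\kappa^{2k-1}}+4e^{-n/2}W=\frac{2\delta}{C_0L}+4e^{-n/2}W.
\]
There are at most $CL$ blocks, and $W\le\sqrt n\,e^{CL}$ by Lemma~\ref{LemRate}. For $C_0$ large, these probabilities sum to at most $\delta/4$.

\paragraph{Step 3: proof of part (a).}
We have $p_{-T_0}\ge(1-s(-T_0))^d\otimes_i\nu_i\ge(1-\delta/8)\otimes_i\nu_i$. Declaring failure with probability $\delta/8$ at initialization therefore starts the induction. The surviving law at time $T$ is at most $p_T$, and the total failure probability is at most $3\delta/8\le\delta/2$.

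A completed visit to the subtree of $I$ begins where $\sigma_I<0$ and ends where $\sigma_I>0$, so it contains a move. Each move lies within at most $J$ visits. Thus the number of descents is at most $J$ times one plus the number of moves. The expected number of calls in a block, before failure, is consequently at most
\[
1+2\kappa/\gamma+CJ(1+\gamma^{-2}W).
\]
For a suitable constant in~\eqref{EqnCost}, the sum over blocks is at most $N_*/2$. By Markov's inequality, the cap of $N_*/\delta$ calls is reached before failure with probability at most $\delta/2$. So the output law and $p_T$ have common mass at least $1-\delta$. Failed runs add at most $(\delta/2)(N_*/\delta)$ expected calls. This proves part (a).

\paragraph{Step 4: proof of part (b).}
Let $\widehat p$ be the law after the random replacement. It is within total variation distance $2\delta$ of $p_T$, and $\widehat p\ge\delta\gamma^d$ pointwise. Since $y\log y\le(y-1)(1+\log y)$ for $y\ge1$,
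\[
\KL(p_T\|\widehat p)\le2\delta\{1+d\log(1/\gamma)+\log(1/\delta)\}\le4\sqrt\delta\le\varepsilon.
\]
By the chain rule and data processing, the final error is at most this quantity, plus the one-step errors of the PRD updates, plus $\TC(Z\mid X_{t_N})$. Lemma~2 of~\cite{Wai26} bounds the $j$th one-step error by $2\{\psi(t_{j+1})/\psi(t_j)-1\}\G(t_j,t_{j+1})$. This gives~\eqref{EqnNew}.

Finally, $(g^k/\delta)^{1/(2k-1)}=\sqrt g\,(\sqrt g/\delta)^{1/(2k-1)}\le e\sqrt g$ when $k\ge L$. This gives~\eqref{EqnRoot}.

\subsubsection{Proof of Lemma~\ref{LemBalance}}

By~\eqref{EqnFactor}, $q(x)$ equals $m_i(x_i)f_i(x_i)$ times a function of $x_{-i}$. Suppose that coordinate $i$ jumps from $y$ to $y'$ at a rate $r(y,y')$ that may depend on $x_{-i}$. The net inflow is then $q\langle v\rangle_i$, where
\begin{equation}\label{EqnInflow}
v(y)=\sum_{y'}\big\{m_i(y')f_i(y')r(y',y)-m_i(y)f_i(y)r(y,y')\big\}.
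\end{equation}

As $t$ decreases, each coordinate of $X_t$ is redrawn at rate $(\log s)'(t)=1-s(t)$. By time reversal, as $t$ increases it jumps at rate $(1-s(t))\nu_i(y)m_i(y')/m_i(y)$. The Markov property shows that $q_t$ evolves with these rates. Subtracting the rates of $F_t$ and using~\eqref{EqnInflow} gives $v=m_iB_i=(m_i-b_i)B_i$. This proves the first claim.

For single-site moves, $m_i(y)f_i(y)r(y,y')=e_{I,i}^-(y)e_{I,i}^+(y')/\|e_{I,i}^+\|$. Hence $v=e_{I,i}$, which proves the second claim.

For $A_I$, equation~\eqref{EqnInflow} gives $v=h_i-c_{I,i}m_i$, so $qA_I=q\beta_I$. Fix $x_{-I}$, so that $\kappa_I$ is constant. We may assume that $\kappa_I>0$, since otherwise $\beta_I=0$. A batch move has transition matrix $\kappa_I(\kappa_I-A_I)^{-1}$. With the unclipped rate, the outflow is $q(\kappa_I-\beta_I)=q(\kappa_I-A_I)$. The inflow is therefore $\kappa_Iq$, and the difference is $q\beta_I$. Clipping changes the rate by $(|\beta_I|-\kappa_I)^+$ in absolute value. This change enters once in the outflow and once in the inflow, which proves the last claim.

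\subsubsection{Proof of Lemma~\ref{LemConc}}

Fix the marks and the filler. Let $Y$ be either $Z$ or $X_{\ell+2}$, and let $U_i(x_i\mid y_i)\ge\gamma$ be the channel from $Y_i$ to $X_{t,i}$. For any function $\phi$, Bayes' rule gives
\begin{equation}\label{EqnDecouple}
\E\Big[\frac{\phi(Y)}{U_i(x_i\mid Y_i)}\,\Big|\,x,a\Big]
=\frac{\sum_y\Prob(Y=y)\phi(y)\prod_{j\ne i}U_j(x_j\mid y_j)}{p_t(x)}
=\frac{\E[\phi(Y)\mid X_{t,-i}=x_{-i}]}{m_i(x_i)} .
\end{equation}
Let $v_i$, for $i\in I$, be vectors that sum to zero and depend only on $(Y,a,x_{-I})$. Define
\[
S=\sum_{i\in I}\frac{v_i(x_i)}{U_i(x_i\mid Y_i)f_i(x_i)}.
\]
Given $(Y,a,x_{-I})$, the coordinates $x_i$ with $i\in I$ are independent, with laws proportional to $U_i(\cdot\mid Y_i)f_i$. The terms of $S$ are therefore conditionally independent, centered, and bounded by $\|v_i\|_\infty/\gamma^2$. By Hoeffding's lemma, $S$ is conditionally sub-Gaussian with variance proxy $\gamma^{-4}\sum_i\|v_i\|_\infty^2$.

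For the first claim, take $Y=Z$. Let $v_i=h_i-c_{I,i}U_i(\cdot\mid Z_i)$ for batched $i$, and $v_i=0$ otherwise. Then $\|v_i\|_\infty\le c_{I,i}$, and~\eqref{EqnDecouple} gives $\E[S\mid x,a]=\beta_I$. By Jensen's inequality, $\beta_I$ is sub-Gaussian given $(a,x_{-I})$, with variance proxy $\kappa_I^2/n$. Integrating its tail from $\kappa_I$ proves the claim.

For the second claim, take $Y=X_{\ell+2}$ and $v_i=\big(\Tmap_{t,i}(\mu_{\ell+2,i}(Y))-b_i\big)B_i$. The variables $Z_i$, $Y_{-i}$, $X_{t,-i}$ form a Markov chain, so $\E[\mu_{\ell+2,i}(Y)\mid X_{t,-i}]=\mu_{t,i}(X_t)$. Thus~\eqref{EqnDecouple} gives $\E[S\mid x,a]=\sigma_I$. Using $\|B_i\|\le4/\gamma$, $|\A|\le1/\gamma$ and $s(t)\le e\,s(\ell)$, we obtain $\sum_i\|v_i\|_\infty^2\le C\gamma^{-3}\R_\ell$. Therefore
\[
\E|\sigma_I|^{2k}\le\E|S|^{2k}\le(Ck\gamma^{-7})^k\,\E\,\R_\ell^k\le\bar\sigma^{2k}.
\]

\subsubsection{Proof of Lemma~\ref{LemRate}}

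\paragraph{Size of the increments.}
For each $i$, the process $\mu_{u,i}(X_u)$ is a martingale in $u$ for the filtration generated by $X_{u,-i}$. Hence $H(u)=\E\sum_i\|\mu_{u,i}(X_u)\|_2^2$ is non-decreasing, and
\[
s(\ell)^2\{H(\ell+2)-H(\ell-1)\}=\G_{\ell,1}\le g.
\]
Fix $i$ and a level $j\ge1$, and let $I$ be the node containing $i$. Every other coordinate lies in $I$ independently with probability $w_j$. So $(x_{-i},x^I_{-i})$ has the law of $(X_{t,-i},X_{\tau_j,-i})$. By orthogonality of martingale increments,
\[
E_j(t):=\E\sum_{I\text{ at level }j}\sum_{i\in I}\|m_i-\pi_{I,i}\|^2\le|\A|\,s(t)^2\{H(t)-H(\tau_j)\}.
\]
Since $(\log s)'\ge6\gamma$ up to time $T$, we have $t-\tau_j\le w_j/\gamma\le1$. For $0\le v\le1$, monotonicity gives
\[
\int_\ell^{\ell+1}\{H(t)-H(t-v)\}dt\le v\{H(\ell+1)-H(\ell-1)\}.
\]
It follows that
\begin{equation}\label{EqnEnergy}
\int_\ell^{\ell+1}E_j(t)\,dt\le C\gamma^{-2}w_jg .
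\end{equation}
This also holds for $j=0$, with $\ell-1$ in place of $\tau_j$. By the triangle inequality, for every $j\ge1$,
\begin{equation}\label{EqnDelta}
\int_\ell^{\ell+1}\E\sum_{I\text{ at level }j}\sum_{i\in I}\|\Delta_{I,i}\|^2dt\le C\gamma^{-2}w_{j-1}g .
\end{equation}

\paragraph{Size of the matrices.}
The norm of $B_{I,i}$ exceeds that of $B_{\up,i}$ by a factor of at most $1+2/\gamma\le\gamma^{-2}$ on the first $J_1$ levels. On later levels the factor is at most $1+1/J$. The choice of $K$ gives $J_1\le2+\theta(g)/(2\log(1/\gamma))$. Hence all these norms are at most
\[
B_*=C\gamma^{-5}e^{\theta(g)}.
\]

\paragraph{Summing the rates.}
There are $1/w_j$ nodes at level $j$, and $c_{I,i}\le B_*\|\Delta_{I,i}\|/\gamma$. By Cauchy--Schwarz and~\eqref{EqnDelta}, the terms $\kappa_I$ at level $j$ contribute at most
\[
C\sqrt n\,B_*\gamma^{-4}\sqrt{g\,w_{j-1}/w_j},\qquad\text{where } w_{j-1}/w_j\le\max\{2/\gamma,\,4e^{\theta(g)}\}.
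\]
If $i$ is not batched at level $j$, then $w_{j-1}\le g^{-1/2}$ and $\|z_{I,i}\|\le B_*(J/\gamma)\|\Delta_{I,i}\|^2$. By~\eqref{EqnDelta}, these terms contribute at most $CB_*J\gamma^{-3}\sqrt g$ per level. By Cauchy--Schwarz and~\eqref{EqnEnergy}, the leaf remainders contribute at most $CB_*\gamma^{-1}\sqrt{d\,w_Jg}\le CB_*\gamma^{-1}\sqrt g$. Summing over the $J\le CL$ levels proves the lemma.

\subsubsection{Extension to learned posteriors}\label{SecLearned}

Build $b_i$ and $\pi_{I,i}$ from $\widehat\mu$, but at first define the rates using the true $m_i$. Identity~\eqref{EqnTelescope}, Lemma~\ref{LemBalance}, the first claim of Lemma~\ref{LemConc} and the bound $B_*$ still hold. They use only that the posteriors are probability vectors with entries at least $\gamma$, and that $\pi_{I,i}$ does not depend on $x_I$.

Under $\E$, the query points $a$, $x$ and $x^I$ have laws $p_{\ell-1}$, $p_t$ and $p_{\tau_j}$. The three reliabilities are within a constant factor of one another. So each posterior vector has mean error at most $C\eta$, summed over coordinates. The number of nodes and $B_*$ are at most $e^{CL}$. Consequently, each level-one $\sigma_I$ changes by at most $e^{CL}\eta$ in mean. The bounds~\eqref{EqnEnergy} and~\eqref{EqnDelta} acquire an additive term $e^{CL}\eta$.

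Now replace $m_i$ by its learned value in the rates. All rates are Lipschitz in $(m_i)_i$ with constant $e^{CL}$. This adds at most $e^{CL}\eta$ to the mean of $\|\varphi\|$ and to the mean total rate. In Step 2, we also declare failure at a rate equal to the total absolute error in the level-one $\sigma_I$, which restores $q_tM_t\le\partial_tq_t$. If $\eta\le(\gamma\delta/d)^C$ for a large $C$, the added failure probability is at most $\delta/8$, and Step 3 applies unchanged.

\subsection{Proof of Theorem~\ref{ThmLower}}

Constants in this proof may depend on $c$. Put $\zeta=D^{-c-4}$.

\paragraph{The family.}
A string consists of a label and a payload. The label is uniform on $1/\alpha$ values, and each of its bits is repeated $\lceil C\log D\rceil$ times. For $t\ge-1$, except with probability $\zeta$, majority vote recovers the label from $X_t$ and from every string at Hamming distance one from $X_t$. The payload has $D$ bits. Under the \emph{null} target it is uniform and independent of the label.

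Let $\Delta=C\sqrt{(\log D)/D}$. Choose at least $1/(2\Delta)$ centers $t_*\in[0,1]$ whose windows $(t^-,t^+)=(t_*-\Delta,t_*+\Delta)$ are disjoint. Let $V_t$ be the noise channel on the payload, and put $\iota_t(z,x)=\log(2^DV_t(x\mid z))$. When $x$ is a noised copy of $z$, this is a sum of $D$ independent terms with a common mean $\mathsf c(t)$. For $t\in[-1,2]$, the terms are bounded and $\mathsf c'(t)$ is bounded below by a positive constant.

An \emph{alternative} consists of a label $\lambda$, a center $t_*$, and a codebook of $M=\lceil e^{D\mathsf c(t_*)}\rceil$ words. It agrees with the null, except that the payload is uniform on the codebook when the label is $\lambda$. The family consists of the null and all alternatives.

For part (i), the label coordinates contribute $O(\log^2D)$ to $\R_\ell$. The posterior of a payload bit $i$ differs from uniform by at most $\Prob(\text{label}=\lambda\mid X_{u,-i})$ in each entry. This variable lies in $[0,1]$ and has mean $\alpha$, so its square has $L^k$ norm at most $\alpha^{1/k}$. Summing over $i$ proves part (i).

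\paragraph{Two properties of a random codebook.}
Draw the codewords independently and uniformly. By Hoeffding's inequality, each of the bounds $\iota_{t^-}\le\log(M\zeta^2)$ and $\iota_{t^+}\ge\log(M/\zeta)$ holds for a noised word except with probability $\zeta$.

First, split the density of a noised codeword at time $t^-$ according to the first bound. The truncated part has variance at most $\zeta^2$ relative to the uniform density, and the remainder has mass at most $\zeta$. So the expected $\ell^1$ distance from uniform is at most $3\zeta$. This is the usual soft-covering argument~\cite{Cuf13}. Call the codebook \emph{good} if this distance is at most $D^2\zeta$, which holds with probability at least $1-3/D^2$. By data processing, the same bound then holds for all $t\le t^-$.

Second, let $\mathcal N$ be the set of payloads $x$ with $\iota_{t^+}(z,x)\ge\log(M/\zeta)$ for some codeword $z$. It is a union of Hamming balls. A noised codeword therefore lies in $\mathcal N$ with probability at least $1-\zeta$ at every time $t\ge t^+$. A fixed payload lies in $\mathcal N$ with probability at most $\zeta$ over the codebook, by Markov's inequality and a union bound.

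\paragraph{The denoiser.}
Answer a call with the true denoiser of the alternative when the decoded label is $\lambda$ and one of the following holds:
\begin{itemize}
\item $t$ lies in the window;
\item $t\ge t^+$ and the payload lies in $\mathcal N$.
\end{itemize}
Otherwise answer with the denoiser of the null. Writing a superscript $0$ for the null, we have
\[
p_t(x_{-i})\,\|m_i-m_i^0\|\le2\sum_y|p_t(x_{-i},y)-p_t^0(x_{-i},y)|.
\]
For a good codebook and $t\le t^-$, this bounds the error by $2dD^2\zeta$. For $t>t^-$, the two laws differ only in their components with label $\lambda$. So strings decoded to other labels contribute $O(d\zeta)$. For $t\ge t^+$, strings decoded to $\lambda$ with payload outside $\mathcal N$ have probability at most $2\zeta$. The denoiser is thus $d^{-c}$-accurate for large $D$.

\paragraph{Counting calls.}
Suppose that the algorithm makes $N$ expected calls on the null, with its exact denoiser. Each call matches at most one pair of a label and a window. Some pair is therefore matched with probability at most $2N\alpha\Delta$. Use this pair for the alternative, with a random codebook.

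The run on the alternative agrees with the null run unless this pair is matched or a queried payload lies in $\mathcal N$. The null run is independent of the codebook. Hence the output payload on the alternative lies in $\mathcal N$ with probability at most $2N\alpha\Delta+(N+1)\zeta$. If $N\le1/(32\Delta)$, this is at most $\alpha/8$. For some good codebook, the probability is then at most $\alpha/4$. Both $p_T$ and $\Prob_Z$ give this event probability at least $\alpha(1-\zeta)$, so the error exceeds $\alpha/2$. This proves part (ii).

\section{Discussion}

The linear dependence on IGC in~\eqref{EqnOld} reflects the use of uncorrected product updates. At a fixed noise floor, the same denoiser permits high-accuracy sampling at a cost that is essentially the square root of the realized interaction, and this exponent is optimal.

Several questions remain open. For $k=1$, our upper and lower bounds are $g/\delta$ and $\sqrt{g/\delta}$; we have not proved a square-root bound from the mean alone using the original denoiser. We have not optimized the dependence on $\gamma$, and we do not know whether the factor $e^{2\theta(g)}$ is needed. Finally, our guarantee requires inverse-polynomial denoiser error, which is more than PRD requires. A trade-off between speed and robustness is unavoidable for Gaussian diffusion~\cite{CheEtAl26}, and it would be useful to find its analogue in terms of the realized interaction.

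\begin{thebibliography}{99}\small
\bibitem{AusEtAl21} J.~Austin, D.~D. Johnson, J.~Ho, D.~Tarlow and R.~van den Berg. Structured denoising diffusion models in discrete state-spaces. \emph{NeurIPS}, 2021.
\bibitem{Aus20} T.~Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika} 56, 2020.
\bibitem{AGSV20} B.~Axelrod, S.~Garg, V.~Sharan and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem{CamEtAl22} A.~Campbell et al. A continuous time framework for discrete denoising models. \emph{NeurIPS}, 2022.
\bibitem{CheEtAl26} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{CCDR26} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
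\bibitem{CY24} H.~Chen and L.~Ying. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. arXiv:2402.08095, 2024.
\bibitem{CW26} S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
\bibitem{Cuf13} P.~Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{DM90} B.~Dacorogna and J.~Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 1990.
\bibitem{DHW26} D.~Dmitriev, Z.~Huang and Y.~Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026.
\bibitem{Gil08} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 2008.
\bibitem{GouEtAl26} S.~Gourevitch et al. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.
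\bibitem{LS79} P.~A.~W. Lewis and G.~S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. \emph{Naval Res. Logist. Quart.} 26, 1979.
\bibitem{LSL26} Y.~Liang, N.~Shroff and Y.~Liang. From scores to Gibbs correctors: Accelerating uniform-rate discrete diffusion models. arXiv:2605.27352, 2026.
\bibitem{Wai26} M.~J. Wainwright. The information geometry of product-reference discrete diffusion: Interaction growth complexity and optimal scheduling. arXiv:2608.28949, 2026.
\bibitem{XP26} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Proposition~\ref{PropCover} and Corollary~\ref{CorMixture}}\label{AppCover}

\paragraph{Proof of part (a).}
Suppose that $\Prob_Z\le\sum_{j\le M}Q_j$. Introduce an index $\Theta$ with $\Prob(Z=z,\Theta=j)\le Q_j(z)$, taking the noise to be independent of $(Z,\Theta)$. Fix $u\in\{\ell-1,\ell+2\}$. Let $p(x,j)$ be the joint law of $(X_u,\Theta)$, and let $\rho_j$ be the law of a sample from $Q_j$ noised to time $u$. Put $\Lambda(x,j)=\log(\rho_j(x)/p(x,j))\ge0$.

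The posterior of $Z$ given $(x,j)$ has density at most $e^{\Lambda(x,j)}$ with respect to the posterior under $Q_j$, which is a product law. Apply superadditivity of KL against a product law, followed by Pinsker's inequality. The squared $\ell^1$ distances between the marginals of these posteriors then sum to at most $2\Lambda(x,j)$. To pass to leave-one-out posteriors, we divide by a likelihood in $[\gamma,1]$ and normalize, which is a $(2/\gamma)$-Lipschitz map. So $\mu_i^j(x)=\Law(Z_i\mid x_{-i},\Theta=j)$ satisfies
\[
\sum_i\|\mu_i^j(x)-Q_{j,i}\|_2^2\le8\gamma^{-2}\Lambda(x,j).
\]

Let $\Theta'$ be a fresh draw from the posterior of $\Theta$ given $X_u$, and put $d_{jj'}=\sum_i\|Q_{j,i}-Q_{j',i}\|_2^2$. We have $\mu_{u,i}=\sum_j\Prob(j\mid x_{-i})\mu_i^j$ and $\Prob(j\mid x_{-i})\le\Prob(j\mid x)/\gamma$. By Jensen's inequality,
\begin{equation}\label{EqnCenter}
\sum_i\|\mu_{u,i}(X_u)-Q_{\Theta,i}\|_2^2\le\frac2\gamma\,\E\big[8\gamma^{-2}\Lambda(X_u,\Theta')+d_{\Theta\Theta'}\mid X_u,\Theta\big].
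\end{equation}
By definition, $\E e^{\Lambda(X_u,\Theta')}\le M$. The Hellinger affinity tensorizes, and $\sum_y\sqrt{v(y)v'(y)}\le\exp(-\|v-v'\|_2^2/8)$ for probability vectors $v,v'$. Hence
\begin{equation}\label{EqnAffinity}
\Prob(\Theta=j,\Theta'=j')=\sum_x\frac{p(x,j)p(x,j')}{p_u(x)}\le\sum_x\sqrt{\rho_j(x)\rho_{j'}(x)}\le e^{-s(u)^2d_{jj'}/8},
\end{equation}
and so $\E\exp(s(u)^2d_{\Theta\Theta'}/8)\le M^2$.

A variable $V\ge0$ with $\E e^V\le M'$ has $L^k$ norm at most $\log M'+k$. Apply this to both terms in~\eqref{EqnCenter}, and use $s(\ell)\le e\,s(u)$. The triangle inequality through $Q_{\Theta,i}$ for the two values of $u$ gives the claim.

\paragraph{Proof of part (b).}
Write $P=\Prob_Z$. For any law $Q$ and $h>0$, Markov's inequality gives
\begin{equation}\label{EqnMarkov}
P\{\log(P/Q)>h\}\le(\KL(P\|Q)+1)/h.
\end{equation}
Taking $Q$ to be the product of the marginals proves the bound for $\TC$.

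Now let $D=\DTC(Z)=\Ent(Z)-\sum_i\Ent(Z_i\mid Z_{-i})$. Give the coordinates independent uniform marks, and put
\[
\phi(u)=\sum_i\E\,\Ent(Z_i\mid Z_j:\ j\ne i\text{ has mark at most }u).
\]
This function is non-increasing. The chain rule gives $D=\int_0^1\{\phi(u)-\phi(1)\}du\ge\{\phi(1/2)-\phi(1)\}/2$. Let $A$ be the set of coordinates with mark at most $1/2$, and let $B$ be its complement. Then
\[
\E\,\TC(Z_B\mid Z_A)=\int_{1/2}^1\{\phi(1/2)-\phi(u)\}du\le D.
\]
By symmetry, some fixed split satisfies $\TC(Z_B\mid Z_A)+\TC(Z_A\mid Z_B)\le2D$. Every split satisfies $\operatorname{Info}(Z_A;Z_B)=\Ent(Z)-\Ent(Z_A\mid Z_B)-\Ent(Z_B\mid Z_A)\le D$.

Let $Q^{z_A}$ be the product of the marginals of $P(\cdot\mid z_A)$. For $h\ge1$, call $z$ \emph{good} if
\[
e^{-h}\le\frac{P(z)}{P(z_A)P(z_B)}\le e^h\qquad\text{and}\qquad P(z_B\mid z_A)\le e^hQ^{z_A}(z_B).
\]
The lower bound fails with probability at most $e^{-h}$. By~\eqref{EqnMarkov}, $Z$ is therefore good except with probability $C(D+1)/h$. A good $z$ satisfies $P(z_B)\le e^{2h}Q^{z_A}(z_B)$.

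If $P(\text{good}\mid z_B)\ge1/2$, then an independent draw of $Z_A$ completes $z_B$ to a good string with probability at least $e^{-h}/2$. Drawing $\lceil e^{2h}\rceil$ copies shows that some list of that many product laws satisfies $P(z_B)\le e^{2h}\sum_jQ_j(z_B)$ outside a set of probability $C(D+1)/h$. The same argument gives a list $(Q'_{j'})$ for $A$. Thus
\[
P(z)\le e^{5h}\sum_{j,j'}Q'_{j'}(z_A)Q_j(z_B)
\]
on an event $E$ of probability at least $1-C(D+1)/h$. Taking $h=C(D+1)/\varepsilon$ gives $P(E)\ge1-\varepsilon$ and $\Cover(P(\cdot\mid E))\le Ch$.

\paragraph{Proof of Corollary~\ref{CorMixture}.}
The first claim follows by inserting part (a) into~\eqref{EqnRoot}. For the second, let $\Theta$ be the mixture label. The coordinates of $Z$ are independent given $(X_0,\Theta)$, so $\TC(Z\mid X_0)\le d\,\Ent(\Theta\mid X_0)$. By~\eqref{EqnAffinity} with $s(0)=1/2$, we have $\Prob(\Theta\ne\Theta')\le M^2\exp(-\min_{j\ne j'}d_{jj'}/32)$. Under the separation condition, Fano's inequality gives $\TC(Z\mid X_0)\le\varepsilon$. The claim follows from~\eqref{EqnNew}.

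\end{document}
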